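# Informative Gradients Force the Lipschitz Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we prove a converse to the theory of Lipschitz generative adversarial nets. When the Lipschitz constant of the discriminator is penalized, the optimal discriminator guides each generated sample along a straight line to a real sample. We classify all seminorm penalties with this property, assuming no smoothness, no invariance and nothing about the size of the gradient. Their discriminators are Lipschitz functions followed by a monotone activation. Unless the objective saturates, the penalty is exactly a multiple of the Lipschitz constant. We then ask only that no generated sample be trapped on a peak containing no real sample. We characterize this property too, and show that it makes the induced distance dominate a squared Wasserstein distance. Every such GAN therefore has worst-case generalization error of order at least $N^{-2/n}$ from $N$ samples in dimension $n$. The exponent is sharp for $n\ge5$.

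**Table 1.** Comparison of penalties for $n\ge5$. Guiding refers to $\mathbb R^n$, and the last two columns to $[0,1]^n$.

| Penalty | Guiding | Trap-free | Generalization error |
|---|---|---|---|
| Lipschitz | Yes | Yes | $N^{-1/n}$ |
| Bounded Lipschitz | Yes, but saturates | Yes | $N^{-1/n}$ |
| Hölder, $\alpha<1$ | No | Yes | $N^{-\alpha/n}$ |
| Difference of convex functions | No | Yes | $N^{-2/n}$ |
| Shallow ReLU variation norm, Gaussian kernel norm | No | No | $N^{-1/2}$ |

## 1. Introduction

The generator of a generative adversarial network (GAN) (Goodfellow et al., 2014) learns about the data only through the gradient of the discriminator. Zhou et al. (2019) observed that this gradient can be uninformative even when the discriminator is optimal. Building on the Wasserstein GAN (WGAN) (Arjovsky et al., 2017; Gulrajani et al., 2017), they showed that penalizing the Lipschitz constant repairs this for a wide family of losses. The gradient at a generated sample then points to a real sample.

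Their explanation was that the Lipschitz condition, and not the particular loss, is the essential ingredient. They proved its sufficiency and supported its necessity with examples. Necessity matters because the Lipschitz class needs exponentially many samples to generalize, while kernel and neural classes do not (Arora et al., 2017). One would like a penalty with the gradients of the first kind and the sample complexity of the second.

In this paper we show that no seminorm penalty achieves both, and that the Lipschitz mechanism is essentially unique. We first discard everything quantitative in the property of Zhou et al., and keep only the order in which the discriminator ranks points. This already forces the Lipschitz structure (Theorem 1).

We then ask only that each generated sample can reach a real one without descending the discriminator's value surface. More penalties pass this test, and we identify them exactly (Theorem 2). All of them suffer from the curse of dimensionality, and we find the best rate they can have (Theorem 3). For classes that do generalize, almost all of the generated mass can be trapped (Theorem 4).

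Section 2 gives preliminaries, and Section 3 defines the two levels of informativeness. Sections 4 and 5 state the results. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notation and Notions

The sample space $\Omega$ is $\mathbb R^n$ or $[0,1]^n$. We write $|\cdot|$ for the Euclidean norm, $B(z,\rho)$ for a closed ball, and $k(f)$ for the Lipschitz constant of $f$. Convergence in $C(\Omega)$ is locally uniform.

A *penalty* is a seminorm $\|\cdot\|:C(\Omega)\to[0,\infty]$ that vanishes on constants and whose unit ball $\mathcal F$ satisfies two conditions:

1. $\mathcal F$ is closed, and equicontinuous at each point.
2. The distance $d(P,Q)=\sup_{f\in\mathcal F}(\mathbb E_Pf-\mathbb E_Qf)$ is positive for distinct finitely supported $P,Q$.

The equicontinuity says that $d(\delta_x,\delta_y)\to0$ as $y\to x$. By the Arzelà–Ascoli theorem, any sequence in $\mathcal F$ that is bounded at one point has a subsequence converging in $\mathcal F$.

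The penalty *saturates* if $\sup_{x,y}d(\delta_x,\delta_y)<\infty$. On the cube, its *generalization error* is $\varepsilon_N=\sup_P\mathbb E\,d(P,\widehat P_N)$, where $\widehat P_N$ is the empirical distribution of $N$ independent samples from $P$.

### 2.2. Penalized GANs

Let $P_r$ and $P_g$ be the real and generated distributions, with supports $S_r$ and $S_g$. An *optimal discriminator* is a minimizer of
$$J(f)=\mathbb E_{P_g}\phi(f)+\mathbb E_{P_r}\varphi(f)+\lambda\|f\|^2 .$$
We fix $\lambda>0$ and convex $C^2$ losses with $\phi'>0>\varphi'$ and $\phi'(a_0)+\varphi'(a_0)=0$ for some $a_0$. Taking $\|\cdot\|=k(\cdot)$ gives the Lipschitz GANs of Zhou et al. For the WGAN losses $\phi(t)=-\varphi(t)=t$, we have $\min J=-d(P_r,P_g)^2/(4\lambda)$.

By *data* we mean finitely supported $P_r,P_g$ with disjoint supports. A *version* of an optimal discriminator is any optimal discriminator that agrees with it on $S_r\cup S_g$. If both losses are strictly convex, all optimal discriminators are versions of each other.

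## 3. The Gradient Informativeness

### 3.1. Guided Samples

**Definition 1.** A point $y$ *guides* $x$ under $f$ if, for every $x'$ on the segment $[x,y]$,
$$f(z)\ge f(x')\quad\text{whenever}\quad|z-y|\le|x'-y|. \tag{1}$$
A penalty is *guiding* if, for all data, each optimal discriminator has a version under which every generated sample is guided by some real sample.

In words, moving closer to $y$ from a point of the segment never lowers the score. Wherever $\nabla f(x')$ exists and $x'\ne y$, it is then a nonnegative multiple of $y-x'$.

The bounding relationship $f(y)-f(x)=k(f)|y-x|$ of Zhou et al. implies (1). Unlike that relationship, (1) mentions no slope, and it is preserved by every nondecreasing transformation of the scores.

### 3.2. Trapped Samples

**Definition 2.** A *trap* of $f$ is a connected component of a set $\{f>s\}$ that contains a generated sample and no real sample. A penalty is *trap-free* if, for all data, each optimal discriminator has a version without traps.

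A sample that moves continuously without lowering its score can never leave a trap. Being trap-free is thus a minimal requirement for ascent on the discriminator to lead to real samples. Every guiding penalty is trap-free.

## 4. The Necessity of the Lipschitz Condition

### 4.1. Theoretical Analysis

**Theorem 1.** *Let $\Omega=\mathbb R^n$ with $n\ge2$.*

*(a) A penalty is guiding if and only if there is a family $H$ of continuous nondecreasing functions on $\mathbb R$ such that*
$$\mathcal F=\{h\circ u:\ h\in H,\ k(u)\le1\}.$$

*(b) A penalty is guiding and does not saturate if and only if $\|\cdot\|=c\,k(\cdot)$ for some $c>0$.*

The proof is given in Appendix A.2. The answer does not depend on the losses. Invariance under rotations and translations is a conclusion of the theorem, not an assumption. Saturating examples do exist, such as $\max\{k(f),\sup f-\inf f\}$.

The idea is that guiding lets us move the steep parts of a discriminator around without raising its penalty. We collect the steepest part at every level and join these parts into one ramp. From that ramp we then build every Lipschitz function.

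### 4.2. Refining the Guiding Condition

The segment in Definition 1 is needed. Hölder penalties satisfy (1) at $x'=x$ and do not saturate. The segment can be dropped, however, when the distance between point masses is prescribed.

**Proposition 1.** *Let $\Omega=\mathbb R^n$ with $n\ge2$. Suppose Definition 1 holds with (1) required only at $x'=x$, and $d(\delta_x,\delta_y)=|x-y|$ for all $x,y$. Then $\|\cdot\|=k(\cdot)$.*

## 5. The Statistical Cost of Informativeness

In this section $\Omega=[0,1]^n$.

### 5.1. Trap-Free Penalties

To *level* a component $U$ of $\{f>s\}$ is to replace $f$ by $s$ on $U$.

**Theorem 2.** *A penalty is trap-free if and only if leveling never increases it. In that case no optimal discriminator has a trap, for any $P_r$ and $P_g$.*

Lipschitz and Hölder penalties pass this test, as does $\|\nabla f\|_{L^p}$ for $p>n$.

### 5.2. The Implication for Generalization

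Let $\overline W$ denote the first-order Wasserstein distance for the cost $|x-y|_\infty$.

**Theorem 3.** *Every trap-free penalty satisfies (a) and (b).*

*(a) If $\Phi:\Omega\to[0,1]^m$ has $\|\Phi_i\|\le K$ for all $i$, then for all $P,Q$,*
$$\overline W(\Phi_\#P,\Phi_\#Q)^2\le216\,m(m+1)K\,d(P,Q).$$

*(b) There are a distribution $P$ and $c>0$ such that $d(P,Q)\ge cN^{-2/n}$ for every $N$ and every $Q$ supported on $N$ points. In particular, $\varepsilon_N\ge cN^{-2/n}$. If the coordinate functions have penalty at most $K$, one may take $P$ uniform and $c^{-1}=3456\,n(n+1)K$.*

*(c) For $n\ge5$, some trap-free penalty is finite on the coordinate functions and has $\varepsilon_N=O(N^{-2/n})$. Hence the exponents in (a) and (b) are optimal.*

A purely topological property thus implies a transport inequality with a polynomial constant. When $K=1$, reaching accuracy $1/(13824\,n(n+1))$ takes at least $2^n$ samples.

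### 5.3. How Much Mass Is Trapped

Cut $\Omega$ into $2^n$ cubes $C_i$ of side $1/2$, with centers $z_i$. Define the barrier around $z_i$, and the best common barrier, by
$$\beta_i(f)=f(z_i)-\max_{\partial C_i}f,\qquad \gamma=\max_{f\in\mathcal F}\min_i\beta_i(f).$$

**Theorem 4.** *Suppose $\gamma>0$, $0<\delta<1/3$, $N\le\delta2^n$ and $\varepsilon_N\le\delta\gamma/4$. Then there are $P_r,P_g$ with $d(P_r,P_g)\ge3\delta\gamma/4$, and an $f\in\mathcal F$ attaining this distance, with the following property. At least $1-3\delta$ of the mass of $P_g$ lies at centers of cubes that contain no real sample and have $\beta_i(f)\ge\gamma/2$.*

A positive multiple of this $f$ is optimal for the WGAN losses.

For example, let $\mathcal F$ be the closed convex hull of the units $\pm(w\cdot x+b)_+$ with $|w|_1\le1$, plus constants. The function $-\frac1{7n}\sum_j\operatorname{dist}(x_j,\{\frac14,\frac34\})$ shows that $\gamma\ge1/(28n)$. Also $\varepsilon_N=O(\sqrt{\log(2n)/N})$ (Bach, 2017). So for large $n$, a discriminator with advantage of order $1/n$ can trap 99% of the generated mass.

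## 6. Related Work

Straight gradient lines of Lipschitz potentials are the transport rays of optimal transport (Evans & Gangbo, 1999). Gulrajani et al. (2017) brought them to GANs, and Zhou et al. (2019) extended them to general losses. Chu et al. (2020) justified Lipschitz constraints through smoothness of the generator's objective. Our question runs in the opposite direction, from the behavior of the optimizers to the penalty.

Arora et al. (2017) contrasted the generalization of Wasserstein and neural distances. Zhang et al. (2018) studied the trade-off between discrimination and generalization, and Bai et al. (2019) avoided it for restricted generator families. These works concern the value of the objective, whereas Theorem 3 derives a statistical obstruction from the shape of the discriminator. The example in Theorem 3(c) is the Choquet–Toland distance of Domingo-Enrich et al. (2022), who obtained its rate. We show that it is trap-free and that no trap-free penalty has a better rate.

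The link between maximum principles and truncation goes back to Beurling & Deny (1959), with nonlinear versions by Mizuta & Nagai (1977) and Cipriani & Grillo (2003). Theorem 2 is a componentwise analogue. The proof of Theorem 3 borrows randomly shifted grids from metric geometry (Indyk & Thaper, 2003; Lee & Naor, 2005).

## 7. Conclusion

We have shown that the Lipschitz constant is, up to scale, the only non-saturating penalty that guides generated samples to real ones. We have also shown that merely avoiding traps already brings the curse of dimensionality.

These results concern optimal discriminators in convex classes that do not depend on the data. They do not cover data-dependent gradient penalties or nonconvex classes of fixed-size networks. A trap belongs to one discriminator and may move when that discriminator is retrained. Finally, (1) is a finite-step condition, and we leave open whether its purely infinitesimal form suffices in Theorem 1.

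## A. Proofs

### A.1. Producing Optimal Discriminators

We use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$-th component is nonpositive on one face normal to the $i$-th axis and nonnegative on the opposite face.

**Lemma 1.** *Let $\mu,\nu$ be finitely supported distributions with disjoint supports, and let $f\in\mathcal F$ attain $D=d(\nu,\mu)$. Then some $tf+c$ with $t>0$ is optimal for some data with $S_g=\operatorname{supp}\mu$ and $S_r=\operatorname{supp}\nu$.*

*Proof.* We have $D>0$ and $\|f\|=1$. Let $\theta$ range between the minimum and maximum of $f$ on the supports. For $t\ge0$ put
$$f_{t,\theta}=a_0+t(f-\theta),\qquad A=\mathbb E_\mu\frac1{\phi'(f_{t,\theta})},\qquad A'=\mathbb E_\nu\frac1{|\varphi'(f_{t,\theta})|}.$$
By convexity, $A\le A'$ at the smallest $\theta$ and $A\ge A'$ at the largest.

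Since $D>0$, there are atoms $x$ of $\mu$ and $y$ of $\nu$ with $f(x)<f(y)$. For each $\theta$, either $f(x)\le\theta$ or $f(y)\ge\theta$. Hence $\max(A,A')\ge\min(\mu(x),\nu(y))/\phi'(a_0)$. So $2\lambda t\max(A,A')-D$ is negative at $t=0$ and positive for large $t$, uniformly in $\theta$. Poincaré–Miranda gives $(t,\theta)$ with $A=A'=D/(2\lambda t)$.

Set $P_g=\mu/(A\phi'(f_{t,\theta}))$ and $P_r=\nu/(A'|\varphi'(f_{t,\theta})|)$. For any $g$ of finite penalty, convexity gives
$$J(g)-J(f_{t,\theta})\ge-\frac{2\lambda t}{D}\int(g-f_{t,\theta})\,d(\nu-\mu)+\lambda(\|g\|^2-t^2)\ge\lambda(\|g\|-t)^2.\qquad\square$$

**Lemma 2.** *Let $f_0\in\mathcal F$, let $X,Y$ be disjoint nonempty finite sets, let $b\le f_0$ on $Y$, and let $\epsilon>0$. There is $f\in\mathcal F$ with $f\le f_0+\epsilon$ on $X$ and $f\ge b-\epsilon$ on $Y$, such that some $tf+c$ with $t>0$ is optimal for some data with $S_g=X$ and $S_r\subset\{y\in Y:f(y)<b(y)\}$.*

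*Proof.* For $M\ge1$, minimize over $\mathcal F$ the quantity
$$\sum_{X}\big[f+M(f-f_0)_+^2\big]+M\sum_Y(b-f)_+^2 .$$
Functions in $\mathcal F$ have bounded oscillation on $X\cup Y$. So minimizers exist and are bounded there uniformly in $M$. Comparison with $f_0$ shows that the two positive parts are $O(M^{-1/2})$.

By first-order optimality, a minimizer $f$ also minimizes $\int\cdot\,d\sigma$ over $\mathcal F$, where
$$\sigma=\sum_{x\in X}\big(1+2M(f-f_0)_+(x)\big)\delta_x-\sum_{y\in Y}2M(b-f)_+(y)\,\delta_y .$$
Adding constants preserves $\mathcal F$, so $\sigma$ has total mass zero. Take $M$ large and apply Lemma 1 to the normalized positive and negative parts of $\sigma$. $\square$

**Lemma 3.** *Let the penalty be guiding (respectively, trap-free). Let $f_0\in\mathcal F$, let $Y$ be nonempty and compact, and let $b\le f_0$ be continuous on $Y$. There are $f_j\to f$ in $\mathcal F$, increasing finite sets $X_j$ with dense union, and finite sets $Y_j\subset\{y\in Y:f_j(y)<b(y)\}$, such that:*

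- *$f\le f_0$ on $\Omega$ and $f\ge b$ on $Y$;*
- *$f_j$ has the guiding (respectively, no-trap) property for $S_g=X_j$ and $S_r=Y_j$.*

*Proof.* Take disjoint countable dense subsets of $\Omega$ and of $Y$, and exhaust them by finite sets. Lemma 2 with $\epsilon=1/j$ gives functions $f_j'$. Versions have equal losses and hence equal penalties. So the promised version, scaled back, is some $f_j\in\mathcal F$ that agrees with $f_j'$ on the supports. Along a subsequence both sequences converge, and their limits agree on a dense set. $\square$

### A.2. Proof of Theorem 1

In Lemmas 4–8 the penalty is guiding on $\mathbb R^n$, with $n\ge2$.

**Lemma 4.** *Let $f\in\mathcal F$.*

*(a) The truncations $\min(f,s)$ and $\max(f,s)$ lie in $\mathcal F$.*

*(b) For nonempty compact $Y$, there is $f^\downarrow\in\mathcal F$ with $f^\downarrow\le f$ and $f^\downarrow=f$ on $Y$, under which every point is guided by a point of $Y$.*

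*Proof.* (a) Apply Lemma 3 with $Y=B(0,R)$ and $b=\min(f,s)$. Guiding gives $f_j<s$ on $X_j$, so the limit equals $b$ on $Y$. Let $R\to\infty$. For the maximum, use $\mathcal F=-\mathcal F$.

(b) Apply Lemma 3 with $b=f$. Given $x$, choose $x_j\in X_j$ tending to $x$, and a subsequence along which their guides converge. Inequality (1) passes to the limit on open balls, and then to closed balls by continuity. $\square$

We call operation (b) *lowering with $Y$ fixed*. Applying it to $-f$ gives the symmetric operation of *raising*.

**Patterns and rods.** A *pattern* is a finite set of constraints. A *low point* $x$ of level $a$ demands $f(x)\le a$, and a *high point* $y$ of level $b$ demands $f(y)\ge b$. The pattern is *feasible* if some $f\in\mathcal F$ satisfies it. Constraints can always be deleted. Lowering with the high points fixed gives the following rule.

> **(R)** A low point $x$ of level $a$ can be added to a feasible pattern if each high point $y$ has a *witness*: an existing low point of level at most $a$ in $B(y,|x-y|)$.

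Raising gives the symmetric rule for adding high points, which we also call (R).

A *rod* consists of a low point of level $a$ and a high point of level $b>a$. Its length $\ell$ is the distance between them. By (R), we can move either end to any point at distance at least $\ell$ from the other end, provided the rest of the pattern has witnesses. We use two kinds of motion.

*Flipping.* Let $e$ be a unit vector not orthogonal to the rod. Repeatedly reflect the rear end in the hyperplane orthogonal to $e$ through the front end. The rod keeps its length and advances in direction $e$ by equal steps.

*Free motion.* A *cluster* is a part of the pattern that lies in a ball $B(z,\rho)$ and contains a low point of level at most $a$ and a high point of level at least $b$. It supplies its own witnesses for any new point at distance at least $3\rho$ from $z$. Suppose the rest of the pattern is a union of clusters. Since $n\ge2$, two moves take the high end to any point within distance $\ell$. So the high end can follow any path that stays at distance at least $3\rho+\ell$ from each center. The rod can finish in any orientation, and it can be lengthened where there is room.

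**Lemma 5 (Scattering).** *Let a feasible pattern of rods lie in $B(0,r)$, with lowest level $a_-$ and highest level $b_+$. Call a rod with levels $a_-,b_+$ and length $4r$ a frame. Choose a finite sequence of the given rods, repetitions allowed, and points $z_i$ at distance at least $10^5r$ from each other and from $0$. Then there is a feasible pattern consisting of, for each $i$, a frame with an end at $z_i$ and a copy of the $i$-th rod with an end at distance $100r$ from $z_i$.*

*Proof.* Choose a unit vector $e$ orthogonal to none of the rods. By (R), add a low point of level $a_-$ at $3re$, and then a high point of level $b_+$ at $7re$. This creates a frame. The original pattern is a cluster, so the frame moves freely. In this way put a frame at each $z_i$, and a last one at $-100re$. The last frame and any subset of the original rods form a cluster in $B(0,200r)$.

Among the ends of the remaining original rods, take one with the largest $e$-coordinate. Flip a copy of its rod in direction $e$. At each reflection the whole central cluster lies on or behind the mirror. So the old position of the moving end is a witness for that cluster. The distant clusters have their own witnesses.

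Once the copy is $10^3r$ from the origin, move it freely to its place. Make as many copies as required, delete the original rod, and continue with the next one. Finally delete the last frame. $\square$

After scattering, any copy can be moved freely to the empty region around the origin while the others stay in place. We always take $r$ larger than all lengths under discussion.

For $a<b$, say that $f$ *carries* $(a,b,\ell)$ if $f(x)\le a$ and $f(y)\ge b$ for some $x,y$ with $|x-y|\le\ell$. A finite list of such triples is *available* if a single $f\in\mathcal F$ carries them all.

**Lemma 6 (Joining).** *Let $\tau$ be available.*

*(a) If $\tau$ contains $(a,b',\ell_1)$ and $(b,c,\ell_2)$ with $a\le b<b'\le c$, then $\tau\cup\{(a,c,\ell_1+\ell_2)\}$ is available.*

*(b) If $\tau$ contains $(a,b,\ell_1)$ and $(b,c,\ell_2)$, then $\tau\cup\{(a,c,\ell_1+\ell_2+\epsilon)\}$ is available for every $\epsilon>0$.*

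*Proof.* (a) The list $\tau\cup\{(a,c,\ell_0)\}$ is available for some $\ell_0$. It suffices to show that any available length $\ell\in[\ell_1+\ell_2,\ell_0]$ can be shortened by some $\eta>0$ independent of $\ell$.

Scatter the rods, keeping copies of all of $\tau$ far away. Take orthogonal unit vectors $e,e'$ and put $q=\ell-\ell_1\ge\ell_2$. Bring in three rods as follows.

1. Place the $(a,c)$-rod with low end $-\ell e$ and high end $-2\ell e$.
2. Flip the $(b,c)$-rod inward along the ray $\mathbb R_+e$, starting at a position from which it ends with high end $0$ and low end $\ell_2e$. The ends of the first rod are witnesses for each other. Then delete the high point $-2\ell e$.
3. In the same way flip the $(a,b')$-rod inward along $\mathbb R_+e'$, until its high end is $z=qe'$ and its low end is $\ell e'$. Its low end stays at distance at least $\ell$ from $0$, so $-\ell e$ is a witness for $0$. Since $e'\perp e$, the point $0$ is a witness for both $-\ell e$ and $\ell_2e$.

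Lower with all high points fixed, and call the result $f$. By equicontinuity on $B(0,\ell_0)$, there is a unit vector $e''$ at an angle $\alpha>0$ from $e'$, independent of $\ell$ and $f$, such that
$$f(qe'')>f(z)-(b'-b)\ge b. \tag{2}$$
Put $\eta=\min\{\ell_1,\ \ell_2^2(1-\cos\alpha)/\ell_1\}$ and $x=(\ell-\eta)e''$. Then
$$|x-z|^2=(\ell_1-\eta)^2+2q(\ell-\eta)(1-\cos\alpha)\ge\ell_1^2 .$$

The point $0$ cannot guide $x$. Otherwise (1) at $qe''\in[x,0]$ would give $f(qe'')\le f(\ell_2e)\le b$, contradicting (2). If $z$ guides $x$, then $f(x)\le f(\ell e')\le a$. If a distant high point guides $x$, the low end of the frame next to it gives $f(x)\le a$. Hence $f$ carries $(a,c,\ell-\eta)$ as well as $\tau$.

(b) Let $f$ carry $\tau$. Consider the first point where $f=b$ along the first rod, and the last such point along the second. They show that $f$ also carries $(b-\eta,b,\epsilon)$ and $(b,b+\eta,\epsilon)$ for all small $\eta>0$.

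Scatter once. Then move either one of these two short rods onto $[0,\epsilon e]$, leaving the copies of $\tau$ in place. The average of the two resulting functions lies in $\mathcal F$. It carries $\tau$ and $(b-\eta/2,b+\eta/2,\epsilon)$. Now apply (a) twice. $\square$

For an increasing homeomorphism $h:[0,L]\to[a,c]$, let $G_h$ be the set of $u:\mathbb R^n\to[0,L]$ with $h\circ u\in\mathcal F$. A *ramp* of $u$ is a segment along which $u$ rises from $0$ to $L$ with slope one.

**Lemma 7 (The steepest profile).** *Let $f\in\mathcal F$ and let $S$ be finite, with $a=\min_Sf<c=\max_Sf$. There is such an $h$ for which:*

*(i) some $u\in G_h$ has a ramp;*

*(ii) every $u\in G_h$ that has a ramp is $1$-Lipschitz;*

*(iii) $h^{-1}\circ f$ is $1$-Lipschitz on $S$.*

*Proof.* Let $\tau$ list the triples $(f(x),f(y),|x-y|)$ for $x,y\in S$ with $f(x)<f(y)$. Let $L$ be the infimum of the $\ell$ for which $\tau\cup\{(a,c,\ell)\}$ is available.

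Suppose $g\in\mathcal F$ takes values in $[a,c]$ and carries $\tau$. Suppose its restriction $p(t)$, $0\le t\le\ell$, to some segment has $p(0)=a$ and $p(\ell)=c$. We claim that
$$g(x)\le p(t_1)\ \text{ and }\ p(t_2)\le g(y)\quad\Longrightarrow\quad t_2-t_1\le|x-y|+\ell-L. \tag{3}$$
Indeed, put $b_1=p(t_1)$ and $b_2=\max(p(t_1),p(t_2))$. Then $g$ carries $(a,b_1,t_1)$, $(b_1,b_2,|x-y|)$ and $(b_2,c,\ell-t_2)$, where we omit triples with equal levels. Joining them by Lemma 6(b) gives $L\le t_1+|x-y|+\ell-t_2$.

Take $g_j$ carrying $\tau$ and $(a,c,\ell_j)$, with $\ell_j\downarrow L$. By scattering and truncation, we may assume that the last rod is $[0,\ell_je]$ and that $a\le g_j\le c$. Pass to a limit $g$ and put $h(t)=g(te)$. Then $h(0)=a$ and $h(L)=c$, so $L>0$.

For $(b_1,b_2,\rho)\in\tau$, apply (3) to the first times at which $g_j(te)$ equals $b_1$ and $b_2$. These times differ by at most $\rho+\ell_j-L$. In the limit, the profile $h$ itself carries $\tau$.

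Consequently (3), with $\ell=L$, applies to every $[a,c]$-valued function in $\mathcal F$ that has profile $h$ along some segment. Taking $x=y=t_2e$ shows that $h(t_2)\le h(t_1)$ forces $t_2\le t_1$. So $h$ is strictly increasing, and (i) holds. Choosing $t_1,t_2$ to make both hypotheses of (3) equalities gives (ii). Property (iii) holds because $h$ carries $\tau$. $\square$

**Lemma 8 (Rebuilding).** *Assume (i) and (ii). For every finite $S'$, every $1$-Lipschitz $v:S'\to[0,L]$ extends to a member of $G_h$.*

*Proof.* Lowering and raising, followed by truncation, act on $G_h$. We use one observation repeatedly. If $u$ descends from $y$ to $0$ with slope one along a segment, and $y$ guides $x$ after lowering, then
$$u^\downarrow(x)\le(u(y)-|x-y|)_+. \tag{4}$$

*Step 1: one peak.* Take a function with a ramp, and lower it with the ramp fixed. By (4) and (ii), the result is $(L-|\cdot-y_0|)_+$, where $y_0$ is the top of the ramp. Symmetrically, raising gives $\min(L,|\cdot-x_0|)$, where $x_0$ is its foot. Both functions have ramps in all directions, so alternating the two operations moves $y_0$ by $2L$ in any direction. Fix $y_0$ at distance more than $2L$ from $S'$. Put $v(y_0)=L$, and fix a radius $\Gamma$ of $B(y_0,L)$.

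For a finite set $Y\ni y_0$ of peaks with $1$-Lipschitz heights $v(y)\in(0,L]$, define
$$u_Y=\max_{y\in Y}(v(y)-|\cdot-y|)_+,\qquad A_Y=\bigcup_{y\in Y}B(y,v(y)).$$
All other peaks used below satisfy $|y-y_0|\ge L+v(y)$, so $\Gamma$ is always a ramp of $u_Y$.

Suppose $u_Y\in G_h$. Let $Y'=Y\cup\{z\}$ have $1$-Lipschitz heights, where the new peak $z$ has height $b\le\min_Yv$. We show that $u_{Y'}\in G_h$. Write $\Sigma=\partial B(z,b)$.

*Step 2: $\Sigma$ meets $A_Y$.* The compact set $X=\{x\in A_Y:u_Y(x)=u_{Y'}(x)\}$ contains $Y$ and $\Gamma$. Raise $u_Y$ with $X$ fixed, obtaining $\hat u$. From each $x\in X$, the function $u_Y$ rises with slope one to a peak of height at least $b$. Hence for some $x\in X$,
$$\hat u(z)\ge\max_{B(x,|z-x|)}u_Y\ge\min\{b,\ u_Y(x)+|z-x|\}=b.$$
By (ii), $\hat u$ is $1$-Lipschitz, so $\hat u\ge u_{Y'}$. There are two cases.

*Case 1: $u_Y>0$ on $\Sigma$.* Along each radius of $B(z,b)$, the difference $u_Y-(b-|\cdot-z|)$ is nondecreasing and has a zero. From that zero outward, the radius lies in $X$. On the inner part, the Lipschitz bound gives $\hat u\le b-|\cdot-z|$. So $\hat u=u_{Y'}$ on $A_{Y'}$.

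Lower $\hat u$ with $A_{Y'}$ fixed. A segment from an outside point to its guide crosses $\partial A_{Y'}$, where the function is zero. The result is therefore $u_{Y'}$.

*Case 2: $u_Y$ vanishes somewhere on $\Sigma$.* Since $\Sigma$ is connected and meets $A_Y$, it contains a point of $A_Y$ where $u_Y=0$. This point lies in $X$, so $\hat u$ descends to it from $z$ with slope one. Lower $\hat u$ with $Y'\cup\Gamma$ fixed, obtaining $\check u$. By (ii), $\check u\ge u_{Y'}$.

Suppose $\check u(x)>s:=u_{Y'}(x)$, and let $y$ guide $x$. Then $\hat u>s$ on $E=B(y,|x-y|)$. By (4), $y\notin\{z\}\cup\Gamma$. So $y\in Y$ and $v(y)>s$. Put
$$E'=\{w\in E:\ |w-z|\ge b-s\}.$$
This set is connected. Indeed, rotating about $y$ away from $z$ joins each of its points to the ray from $y$ opposite to $z$, and that ray meets $E'$ in an interval.

The set $E'$ contains $x$. It also meets $B(y,v(y)-s)\subset E$, because $v(y)\ge b$. Hence the function $\max_{y'\in Y}(v(y')-|\cdot-y'|)$ takes the value $s$ at some $w\in E'$. Then $w\in X$ and $\hat u(w)=s$, a contradiction. So $\check u=u_{Y'}$.

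*Step 3: $\Sigma$ misses $A_Y$.* All balls of $A_Y$ have radius at least $b$, so $\operatorname{dist}(z,A_Y)>b$. On a shortest segment from $A_Y$ to $z$, choose distinct points $z_0,\dots,z_m=z$ in order, with $\operatorname{dist}(z_0,A_Y)=b$ and consecutive distances at most $b$. Give them all height $b$.

Step 2 adds $z_0$ to $Y$, and it adds $z_{i+1}$ to $Y\cup\{z_i\}$. It remains to remove $z_i$. Lower $u_{Y\cup\{z_i,z_{i+1}\}}$ with $Y\cup\{z_{i+1}\}\cup\Gamma$ fixed. By (ii), the result is at least $u_{Y\cup\{z_{i+1}\}}$, and it can be larger only inside $B(z_i,b)$.

A point there with positive value cannot be guided by a point of $A_Y$, since the segment would cross the boundary of $B(z_i,b)\cup B(z_{i+1},b)$, where the function is zero. So it is guided by $z_{i+1}$. Now (4), applied to the radius pointing away from $z_i$, shows that the result is $u_{Y\cup\{z_{i+1}\}}$.

Finally, add the points of $S'$ with $v>0$ in order of decreasing height. The resulting $u_Y$ equals $v$ on $S'$. $\square$

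**Proof of Theorem 1.** (a) Suppose the penalty is guiding. Let $H$ consist of all continuous nondecreasing $h$ such that $h\circ u\in\mathcal F$ whenever $k(u)\le1$. This family is closed under limits and under shifts of the argument or the value. By Lemma 8 and compactness, it contains each profile from Lemma 7, extended by constants.

Given $f\in\mathcal F$, take increasing finite sets $S_j\ni0$ with dense union. Lemma 7(iii) and Lipschitz extension (McShane, 1934) give $f=h_j\circ u_j$ on $S_j$, with $h_j\in H$ and $k(u_j)\le1$. If $f$ is constant on $S_j$, take $h_j$ constant. Shift so that $u_j(0)=0$. The functions $x\mapsto h_j(x_1)$ lie in $\mathcal F$ and equal $f(0)$ at $0$. So both $h_j$ and $u_j$ converge along a subsequence, and $f=h\circ u$ in the limit.

Conversely, let $\mathcal F$ have the stated form. An optimal discriminator is constant, in which case (1) is trivial, or it equals $\rho\,h\circ u$, where $\rho>0$ is its penalty. Put
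$$\tilde u=\max_{y\in S_r}(u(y)-|\cdot-y|).$$
Then $\tilde u\le u$, with equality on $S_r$. Hence $\rho\,h\circ\tilde u$ is optimal. Since $\phi$ is strictly increasing, it is a version. Under it, each $x$ is guided by any $y$ attaining the maximum.

(b) Multiples of $k(\cdot)$ are guiding by (a), and they do not saturate. Conversely, put
$$\omega(t)=\max_{h\in H}\,(h(t)-h(0)).$$
By (a), $\omega(|x-y|)=d(\delta_x,\delta_y)$. So $\omega$ is continuous, subadditive and unbounded.

Fix $t>0$, an integer $m\ge1$ and $\epsilon\in(0,1)$, and put $w=(1-\epsilon)\omega(t)$. Take $h_1\in H$ with $h_1(0)=0$ and $h_1(t)=\omega(t)$. Take $h_2\in H$ whose range contains $[0,mw/\epsilon]$. Choose $m$ segments of length $t$, numbered $0,\dots,m-1$. If they are far enough apart, there are $1$-Lipschitz $u_1,u_2$ such that, on the $i$-th segment, $u_1$ runs from $0$ to $t$ and $h_2\circ u_2=iw/\epsilon$.

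Then $(1-\epsilon)h_1\circ u_1+\epsilon h_2\circ u_2\in\mathcal F$ carries $(iw,(i+1)w,t)$ for each $i$. Lemma 6(b) and continuity give $\omega(mt)\ge mw$. Let $\epsilon\to0$. With subadditivity, $\omega(mt)=m\omega(t)$, so $\omega(t)=\kappa t$ for some $\kappa>0$.

Thus all members of $\mathcal F$ and $H$ are $\kappa$-Lipschitz, and a maximizer for $\omega(t)$ has slope $\kappa$ throughout $[0,t]$. So $\mathcal F$ contains every bounded $\kappa$-Lipschitz function. By closedness it contains them all. $\square$

**Proof of Proposition 1.** Lemmas 3 and 4 hold, with the same proofs, when guiding is replaced by its endpoint form. The proof of Lemma 8 uses only that form. The assumption on $d$, together with truncation, gives (i) and (ii) for the identity on any $[0,L]$. So $\mathcal F$ contains all $1$-Lipschitz functions, and by the same assumption it contains no others. $\square$

### A.3. Proof of Theorem 2

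If leveling never increases the penalty, then leveling a trap strictly decreases $J$, because $\phi'>0$. So no optimal discriminator has a trap.

Conversely, suppose the penalty is trap-free. Let $g$ be obtained from $f\in\mathcal F$ by leveling a component $U$ of $\{f>s\}$. Choose $f_0$ of least integral in the compact set $\{f'\in\mathcal F:g\le f'\le f\}$. Apply Lemma 3 with $Y=\Omega$ and $b=g$. By minimality, the limit of the $f_j$ is $f_0$.

Suppose $f_0\ne g$. Then $f_0(x)>s+2\epsilon$ for some $\epsilon>0$ and some $x\in U\cap\bigcup_jX_j$. For large $j$ we have $f_j(x)>s+\epsilon$, while $f_j<s+\epsilon$ on the relative boundary of $U$. So the component of $\{f_j>s+\epsilon\}$ containing $x$ lies in $U$. There $f_j>g$, so this component contains no point of $Y_j$. It is a trap, which is a contradiction.

Hence $g\in\mathcal F$, and homogeneity finishes the proof. $\square$

### A.4. Proof of Theorem 3

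By Theorem 2 and closedness, we may level any collection of components. By symmetry and convexity, neither of the following operations increases the penalty:

- truncating $f$ from above or below;
- replacing $f$ by $\theta f_+$, where $\theta$ takes finitely many values in $[0,1]$ and is constant on each component of $\{f>0\}$.

Since $\min(f,g)=g-(g-f)_+$, we also have $\|\min(f,g)\|\le\|f\|+2\|g\|$.

(a) For $r=2^{-j}$ with $j\ge0$, and $\xi$ uniform on $[0,r)^m$, put
$$p_\xi(t)=\min_i\operatorname{dist}(t_i,\ \xi_i+r\mathbb Z).$$
On $[0,1]$, each distance function has at most $3/r$ linear pieces. Composed with $\Phi_i$, it is therefore a constant plus at most $3/r$ signed truncations of $\Phi_i$. Hence $\|p_\xi\circ\Phi\|\le6mK/r$. Also $\mathbb E_\xi p_\xi(t)=r/(2(m+1))$.

Let $c_\xi(t)$ be the center of the grid cell containing $t$. For bounded continuous $w$, define
$$T_rw(t)=\frac{2(m+1)}r\,\mathbb E_\xi\big[w(c_\xi(t))\,p_\xi(t)\big].$$
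This is convolution with a probability density supported in $[-r/2,r/2]^m$. Each component of $\{p_\xi\circ\Phi>0\}$ is mapped by $\Phi$ into a single cell. Subtracting $\inf w$, applying the second operation above and averaging over $\xi$ gives
$$\|(T_rw)\circ\Phi\|\le\frac{M\,(\sup w-\inf w)}{r^2},\qquad M=12m(m+1)K. \tag{5}$$

Let $u$ be $1$-Lipschitz on $[0,1]^m$ for $|\cdot|_\infty$, extended to $\mathbb R^m$ by coordinatewise projection. Its oscillation is at most $1$, and $|u-T_ru|\le r/2$. Put $r_j=2^{-j}$ and $u_j=T_{r_j}\cdots T_{r_I}u$ for $0\le j\le I$. Convolutions commute, so
$$u_{j+1}-u_j=T_{r_{j+1}}\cdots T_{r_I}(u-T_{r_j}u).$$
By (5),
$$\|u_I\circ\Phi\|\le M+\sum_{j<I}\frac{Mr_j}{r_{j+1}^2}\le\frac{4M}{r_I}.$$

Write $W=\overline W(\Phi_\#P,\Phi_\#Q)\le1$. Since $|u-u_I|\le r_I/2$, Kantorovich–Rubinstein duality gives
$$W\le r_I+\frac{4M\,d(P,Q)}{r_I}.$$
If $W>0$, choose $r_I\in(W/3,2W/3]$. Then $d(P,Q)\ge W^2/(18M)$, as claimed.

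(b) The functions of finite penalty form a vector lattice that contains the constants and separates points. By the Stone–Weierstrass theorem, they are dense in $C(\Omega)$. Approximate $3x_i-1$ within $1$ and truncate to $[0,1]$. This gives $\Phi_i$ of finite penalty, equal to $0$ on $\{x_i=0\}$ and to $1$ on $\{x_i=1\}$.

By Poincaré–Miranda, $\Phi$ maps $\Omega$ onto $[0,1]^n$. A Borel right inverse then gives $P$ with $\Phi_\#P$ uniform. If the coordinates have finite penalty, simply take $\Phi$ to be the identity.

Any $N$ cubes of side $2t$ cover volume at most $N(2t)^n$. So for $Q$ supported on $N$ points,
$$\overline W(\Phi_\#P,\Phi_\#Q)\ge\int_0^\infty\big(1-N(2t)^n\big)_+\,dt\ge\tfrac14N^{-1/n}.$$
Now apply (a).

(c) Let $\mathcal F$ consist of the differences $g_1-g_2$ of convex $1$-Lipschitz functions on $\Omega$. It is closed, convex, symmetric and equicontinuous, and it contains a positive multiple of every $C^2$ function. So it is the unit ball of a penalty. For $n\ge5$, it satisfies $\varepsilon_N\le C_nN^{-2/n}$ (Domingo-Enrich et al., 2022), a consequence of the $O(\epsilon^{-n/2})$ uniform entropy bound of Bronshtein (1976).

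Let $U$ be a component of $\{g_1-g_2>s\}$. Leveling it gives $g_1-\tilde g_2$, where $\tilde g_2=g_1-s$ on $U$ and $\tilde g_2=g_2$ elsewhere. The two pieces agree on the relative boundary of $U$, so $\tilde g_2$ is $1$-Lipschitz.

The function $\tilde g_2$ is locally convex on $U$, and $g_2$ supports it from below at every other point. On any segment it therefore has a local supporting line at each interior point, so it is convex. By Theorem 2 the penalty is trap-free. $\square$

### A.5. Proof of Theorem 4

Let $P$ be uniform on the centers $z_i$. Choose an empirical distribution $P_r$ of $N$ samples from $P$ with $d(P_r,P)\le\varepsilon_N$. Consider the distributions
$$P+\sum_i(w_i-\theta_i\delta_{z_i}),$$
where $w_i$ is a nonnegative measure on $\partial C_i$ of mass $\theta_i\le2^{-n}$, and $\sum_i\theta_i=\delta$. They form a compact convex set $\mathcal M$.

By the minimax theorem, $\mathbb E_{P_r}f-\mathbb E_\mu f$ has a saddle point $(f,P_g)$ on $\mathcal F\times\mathcal M$. This $f$ attains $d(P_r,P_g)$, and
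$$d(P_r,P_g)=\mathbb E_{P_r}f-\mathbb E_Pf+\min_\theta\sum_i\theta_i\beta_i(f).$$
Moreover, $f$ maximizes the right-hand side over $\mathcal F$. Testing with a function that attains $\gamma$ gives $d(P_r,P_g)\ge\delta\gamma-\varepsilon_N\ge3\delta\gamma/4$. It follows that
$$\min_\theta\sum_i\theta_i\beta_i(f)\ge\delta\gamma-2\varepsilon_N\ge\delta\gamma/2 .$$

So fewer than $\delta2^n$ cubes have $\beta_i(f)<\gamma/2$. At most $\delta2^n$ cubes contain a real sample. Finally, $P_g$ is obtained from $P$ by moving mass $\delta$. The centers of the remaining cubes therefore carry $P_g$-mass at least $1-3\delta$. $\square$
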